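# Sharp Energy Gaps for Two-Layer ReLU Networks by Unbiased Neuron Eviction

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-loss neural networks can usually be joined by a path along which the loss barely rises. The known guarantees that cover all networks in a sublevel set, at widths independent of the sample size, suffer from the curse of dimensionality. For a two-layer ReLU network with $m$ neurons and $d$ inputs, they bound the necessary rise, called the energy gap, by $m^{-\Theta(1/d)}$. We determine the worst-case order of this gap. At a fixed level above the optimum, and for smooth convex losses, it is $m^{-2-3/(d-1)}$ in each dimension $d\ge2$ and $m^{-2}$ over all dimensions. For Lipschitz convex losses the orders are $m^{-1-2/(d-1)}$ and $m^{-1}$. Gaps of the same orders suffice to contract spheres of any fixed dimension. Over all levels and dimensions the orders become $m^{-1}$ and $m^{-1/2}$, and they are attained between global minimizers. The upper bounds treat the width as a budget and free neurons by an unbiased eviction rule from budgeted online kernel learning. Explicit distributions give matching lower bounds for all six rates.

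## 1. Introduction

Landscape analysis seeks to explain why the nonconvex objectives of neural networks behave so well. A central observation is that independently trained networks are joined by paths of almost constant loss (Garipov et al., 2018; Draxler et al., 2018). Its natural measure is the *energy gap*: the amount by which a level must be raised before all networks below the original level become connected. The gap also bounds the depth of spurious valleys. Its true order has remained undetermined even for one hidden layer, and this work determines it.

Freeman & Bruna (2017) proved that the gap of a regularized two-layer ReLU network vanishes as the width $m$ grows. Their method finds neurons with nearly equal directions and merges them, which frees room for a second network. Baturin (2026) developed this method for convex Lipschitz losses and related the gap to approximation rates. Both arguments cover the sphere of directions in $\mathbb R^d$. Their rates therefore have the form $m^{-\Theta(1/d)}$ and become small only at widths exponential in $d$.

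A second line of work obtains exact connectivity, or the absence of spurious valleys (Venturi et al., 2019; Nguyen, 2019; Kim et al., 2025). For ReLU networks, these exact statements need a width comparable to the number of examples.

A third line restricts the endpoints. Kuditipudi et al. (2019) connect networks that tolerate the removal of half of their neurons, and Shevchenko & Mondelli (2020) verify this property for mean-field SGD. This approach avoids the curse of dimensionality, but it pays for removing $m/2$ neurons. At a fixed level, that turns out to be far more than necessary.

We prove matching upper and lower bounds for each worst-case order in Table 1. For smooth losses, a gap $\epsilon$ at a fixed level thus needs only $O(\epsilon^{-1/2})$ neurons, whatever the dimension and the sample size. We also locate the change from order $m^{-2}$ to order $m^{-1}$, which occurs at a distance of order $1/m$ from the optimum.

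*Table 1. Worst-case order of the energy gap at width $m$.*

| Loss | Fixed level, fixed $d\ge2$ | Fixed level, all $d$ | All levels, all $d$ |
|---|---|---|---|
| smooth | $m^{-2-3/(d-1)}$ | $m^{-2}$ | $m^{-1}$ |
| Lipschitz | $m^{-1-2/(d-1)}$ | $m^{-1}$ | $m^{-1/2}$ |

The main tool comes from the bounded online gradient descent algorithms of Zhao et al. (2012). When their budget of support vectors is full, they discard one at random and enlarge the others so that the predictor is unchanged in expectation. The removal then costs only its variance. We apply this step to neurons. Some outcome of the random step is no worse than its mean, and convexity turns that outcome into a continuous path.

Our question differs from that of approximation by small networks, although we borrow from that subject. The insertion step in Algorithm 1 is the argument of Maurey (Pisier, 1981), Jones (1992) and Barron (1993). The use of affine dependencies among rarely separated directions is due to Matoušek (1996), and Bach (2017) brought his result to ReLU networks. The upper bounds in the last column of Table 1 also follow by combining Maurey's sampling with the path of Kuditipudi et al. Our contribution to that column is its optimality.

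Section 2 gives the path constructions and their analysis, Section 3 proves the lower bounds, and Section 4 states what remains open.

## 2. Algorithms and Analysis

Let $(x,y)$ follow any distribution, empirical or not, with $x\in\mathbb R^d$ and $\mathrm E[xx^\top]\preceq I$. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|_q$ for the $L^q$ norm under this distribution.

Let $\ell(\cdot,y)\ge0$ be convex, let $R(f)=\mathrm E\,\ell(f(x),y)$, and assume $R(0)<\infty$. The loss has *type* $q=2$ if its derivative is 1-Lipschitz, and *type* $q=1$ if it is itself 1-Lipschitz. With $\sigma(t)=\max(t,0)$ and $\lambda>0$, define

$$f_\theta(x)=\sum_{i=1}^m a_i\sigma(w_i\cdot x),\qquad F(\theta)=R(f_\theta)+\frac\lambda2\sum_{i=1}^m\big(a_i^2+|w_i|^2\big).$$

Let $F_*$ be the infimum of $F$ over all widths, and let $\Omega_m(c)=\{\theta:F(\theta)\le c\}$ at width $m$.

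The **energy gap** $\Gamma_m(c)$ is the infimum of the $\epsilon\ge0$ such that any two points of $\Omega_m(c)$ are joined by a path in $\Omega_m(c+\epsilon)$. More generally, $\Gamma_m^k(c)$ is the infimum of the $\epsilon\ge0$ such that every continuous map from a finite simplicial complex of dimension at most $k$ into $\Omega_m(c)$ is homotopic to a constant within $\Omega_m(c+\epsilon)$. Thus $\Gamma_m=\Gamma_m^0\le\Gamma_m^k$.

We regard a network as a list of *slots*. Slot $i$ has *mass* $s_i=|a_i||w_i|$ and *atom* $\phi_i(x)=\operatorname{sign}(a_i)\,\sigma(u_i\cdot x)$, where $u_i=w_i/|w_i|$. Every atom has $\|\phi_i\|_2\le1$. A slot of mass zero is *empty* and may be assigned any atom. We have

$$F(\theta)\ \ge\ J:=R\Big(\sum_i s_i\phi_i\Big)+\lambda\sum_i s_i,\tag{1}$$

with equality for the balanced parameters $(a_i,w_i)=\sqrt{s_i}\,(\pm1,u_i)$.

To balance a network, keep its masses, signs and directions fixed, and shrink each $a_i^2-|w_i|^2$ linearly to zero. This deformation is continuous in $\theta$ and does not increase $F$. For upper bounds we may therefore work with balanced parameters and with $J$. For fixed atoms, $J$ is convex in the masses. A network with $J\le c$ has total mass at most

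$$V=c/\lambda .$$

We now define the basic step. An **eviction** from a block of slots replaces its masses $s$ by a finitely valued random vector $s'\ge0$, keeping the atoms, so that

$$\mathrm E s'=s,\qquad \sum_i s_i'=\sum_i s_i,\qquad \min_i s_i'=0.\tag{2}$$

If the block already has an empty slot, we take $s'=s$. Let $\xi=\sum_i(s_i'-s_i)\phi_i$ be the change in the predictor, and call $\mathrm E\|\xi\|_q^q$ the *cost*. For $t\ge0$,

$$\mathrm E\,R(f+t\xi)\le R(f)+\frac{t^q}{q}\,\mathrm E\|\xi\|_q^q .\tag{3}$$

For $q=1$ this is the Lipschitz property. For $q=2$ it follows from smoothness, since the linear term has mean zero.

To empty several slots, we evict repeatedly and set aside one empty slot each time. The total change has mean zero, and its cost is at most the sum of the expected costs. This follows from the triangle inequality for $q=1$, and from orthogonality of martingale differences for $q=2$.

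The following theorem converts any eviction rule into a bound on the gap.

**Theorem 1.** *Suppose that some network $g$ of width $K$ has $J(g)\le c$, and that $n=\lfloor m/(k+2)\rfloor\ge2K$. Suppose that every block of more than $n/2$ slots, with total mass at most $V$, has an eviction of cost at most $\kappa$. Then*

$$\Gamma_m^k(c)\le(k+1)^qK\kappa .$$

*Proof.* Fix $\epsilon>(k+1)^qK\kappa$ and a continuous family of balanced networks in $\Omega_m(c)$, indexed by a finite complex $X$ of dimension at most $k$. Split the slots into blocks $I_0,\dots,I_k,I_*$, each of size at least $n$.

*Local plans.* Fix $z\in X$ and $j\in\{0,\dots,k\}$. Evict $K$ slots from $I_j$ in the network at $z$, and choose an outcome no worse than the mean in (3) with $t=k+1$. Write this outcome as $s_i'=\rho_is_i$, where $\rho_i\ge0$ and $\rho_i=0$ on the $K$ evicted slots. We call the multipliers $\rho$ a *plan*. With $\xi=\sum_{i\in I_j}(\rho_i-1)s_i\phi_i$, it satisfies

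$$R\big(f+(k+1)\xi\big)-R(f)+\lambda(k+1)\sum_{i\in I_j}(\rho_i-1)s_i<\epsilon .\tag{4}$$

For fixed multipliers, the left side is continuous in the network. Hence all $k+1$ plans chosen at $z$ satisfy (4) on a neighborhood $N_z$ of $z$.

*Combining the plans.* Subdivide $X$ barycentrically, at least once, until each open vertex star lies in some $N_z$. Color each vertex by the dimension of the face whose barycenter it is in the last subdivision. The vertices of any simplex then have distinct colors in $\{0,\dots,k\}$.

Give a vertex $v$ of color $j$ the plan for $I_j$ from a neighborhood containing its star. Denote its multipliers by $\rho^v$, its change of predictor by $\xi_v$, and its evicted slots by $Z_v$. Let $b_v$ be the barycentric coordinate of $v$, and put

$$t_v=\min\{1,2(k+1)b_v\},\qquad \omega_v\propto\Big(b_v-\frac1{2(k+1)}\Big)_+,\qquad\sum_v\omega_v=1 .$$

These are continuous functions on $X$, because at each point some $b_v$ is at least $1/(k+1)$. Also, $\omega_v>0$ implies $t_v=1$. The homotopy has three stages, each with time $t\in[0,1]$.

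**Stage 1.** For each $v$, multiply mass $i$ in its block by $1+tt_v(\rho_i^v-1)$. At any point at most $k+1$ vertices act, and they act on different blocks. The new predictor is a convex combination of $f$ and the functions $f+(k+1)\xi_v$, with weights $tt_v/(k+1)$ on the latter. By (4) and convexity, $J\le c+\epsilon$.

**Stage 2.** Multiply all current masses by $1-t$. At the same time, place in each $Z_v$ a copy of $g$ with its masses multiplied by $t\omega_v$. These slots were emptied wherever $\omega_v>0$, so the construction is well defined and continuous. Convexity gives $J\le(1-t)(c+\epsilon)+tJ(g)\le c+\epsilon$.

**Stage 3.** The predictor is now $g$, and $I_*$ is empty. Multiply the current masses by $1-t$, and place $tg$ in $K$ fixed slots of $I_*$. The objective stays equal to $J(g)$, and the final network does not depend on the point of $X$. □

It remains to design evictions of small cost. We give one rule based on the masses alone and one that also uses the directions.

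**Sampling by Mass.** The first rule is the nonuniform rule of Zhao et al. (2012), in which survival probability is proportional to weight. We truncate it so that heavy slots always survive. This truncation is known in unequal probability sampling (Chao, 1982; Cohen et al., 2011).

**Lemma 1.** *A block of $n\ge2$ slots with total mass at most $V$ has an eviction with $\mathrm E\|\xi\|_2^2\le V^2/(n-1)^2$.*

*Proof.* We may assume that all masses are positive. By continuity there is $\tau>0$ such that the numbers $p_i=(1-s_i/\tau)_+$ sum to one. Draw an index $I$ from $p$. Set $s_I'=0$, and set $s_i'=s_i/(1-p_i)=\max(s_i,\tau)$ for $i\ne I$. Then

$$s_i'-s_i=\tau\,(p_i-\mathbb 1\{i=I\}),$$

so (2) holds. Moreover $\xi=\tau(\mathrm E\phi_I-\phi_I)$, which gives $\mathrm E\|\xi\|_2^2\le\tau^2$. Finally, $n-1=\sum_i\min(1,s_i/\tau)\le V/\tau$. □

Alternating this rule with the insertion of one neuron gives Algorithm 1.

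---

**Algorithm 1** An evict-and-insert path for smooth losses

**Input:** a network of width $m$ and a reference network $g$ of any width, both of total mass at most $V$. Let $v_g$ be the mass of $g$, and let $\gamma=1/(m-1)$.

**while** $J>J(g)+V^2/(m-1)$ **do**

1. Apply Lemma 1 to all $m$ slots. Move the masses linearly to the outcome with the smallest $J$.
2. For each atom of $g$, consider the network obtained by multiplying all masses by $1-\gamma$ and placing that atom, with mass $\gamma v_g$, in an empty slot. Move the masses linearly to the candidate with the smallest $J$.

**end while**

---

**Theorem 2.** *Let $m\ge4$. The following bounds hold in every dimension.*

*(a) At every level $c$, we have $\Gamma_m(c)\le V^2/(m-1)$ if $q=2$, and $\Gamma_m(c)\le V\sqrt{2/(m-1)}$ if $q=1$.*

*(b) If $c\ge F_*+\delta$ with $\delta>0$, then $\Gamma_m^k(c)\le Cm^{-q}$ for $m\ge m_0$. Here $C$ and $m_0$ depend only on $k,V,\delta$.*

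*(c) If $q=2$, then at every level $c$,*

$$\Gamma_m(c)\le\max\Big\{\frac{V^2}{2(m-1)^2},\ \ F_*+\frac{2V^2}{m-1}-c\Big\}.$$

*Proof.* Reducing $n$ slots to $l$ by Lemma 1 gives

$$\mathrm E\|\xi\|_2^2\le V^2\sum_{j=l}^{n-1}j^{-2},\qquad \mathrm E\|\xi\|_1\le\big(\mathrm E\|\xi\|_2^2\big)^{1/2}.\tag{5}$$

(a) For $n=m\ge4$ and $l=\lfloor m/2\rfloor$, the sum in (5) is at most $2/(m-1)$. By (3) and convexity, each endpoint is joined, within the stated gap, to a network with at most $l$ nonempty slots.

Transferring mass from a slot to an empty slot with the same atom does not change $J$. We can therefore move the two reduced networks onto disjoint sets of slots. We then interpolate their masses linearly, and convexity bounds $J$ along this last segment.

(b) Take a network of any width with $J\le F_*+\delta/4$. Its mass is at most $V$. Reduce it to $K$ slots. The sum in (5) is at most $2/K$, so for some $K=K(V,\delta)$ we obtain

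$$\text{a network of width }K\text{ with }J\le F_*+\delta/2<c.\tag{6}$$

Now apply Theorem 1. By Lemma 1 we may take $\kappa=(4V/n)^q$.

(c) We may assume that $\Omega_m(c)$ is nonempty and $V>0$. Fix any $g$ with $J(g)\le c$, put $\epsilon=\gamma^2V^2/2$, and run Algorithm 1 from each endpoint. Both steps keep the total mass at most $V$.

Step 1 raises $J$ by at most $\epsilon$. To analyze Step 2, draw the atom with probability proportional to its mass in $g$ (arbitrarily if $v_g=0$). The new predictor has mean $(1-\gamma)f+\gamma g$ and variance at most $\gamma^2V^2$. By smoothness and convexity, the best candidate has objective at most $(1-\gamma)J+\gamma J(g)+\epsilon$.

Let $D_t$ be the value of $J-J(g)+\epsilon$ after $t$ rounds. The two steps give

$$D_{t+1}\le(1-\gamma)D_t+2\epsilon=(1-\gamma)D_t+\gamma\,\frac{V^2}{m-1}.$$

Since $\epsilon>0$, the loop terminates. By convexity on each segment, the whole path satisfies

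$$J\le J(g)+\max_tD_t\le\max\Big\{c+\epsilon,\ J(g)+\frac{V^2}{m-1}\Big\}.$$

The construction in (a) uses only the bound on the mass. It therefore joins the two final networks with $J\le J(g)+2V^2/(m-1)$. Letting $J(g)$ tend to $F_*$ proves the claim. □

**Remark.** Theorem 2 uses the bound $\|\phi_i\|_2\le1$ and nothing else about the shape of the atoms.

Our results on $\Gamma_m$ also hold in the parametrization of the earlier gap bounds, which imposes $|w_i|\le1$ and the penalty $\lambda\sum_i|a_i|$. There, one first stretches each nonzero $w_i$ to unit length at fixed mass, and shrinks $a_i$ to zero if $w_i=0$. Our paths change an atom only while its slot is empty, so they carry over. The lower bounds carry over because (1) still holds and equality is attainable.

**Sampling by Direction.** In fixed dimension, nearby neurons can take over the mass of the evicted one while preserving the predictor exactly on most inputs.

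We use the packing lemma (Haussler, 1995; Matoušek, 1999, Section 5.3). Suppose that a family of sets induces at most $At^p$ subsets on any $t$ points, where $p>1$. Then, under any probability measure, a subfamily whose pairwise symmetric differences have measure greater than $h\in(0,1]$ has at most $C(A,p)h^{-p}$ members. The usual statement for finite ground sets gives this one by sampling.

The halfspaces $\{x:u\cdot x>0\}$ satisfy the hypothesis with $p=d-1$ when $d\ge3$. For $d=2$ the bound $2/h$ holds directly: order the directions around the circle, and note that each $x$ separates at most two consecutive pairs.

**Theorem 3.** *Let $d\ge2$ and $c\ge F_*+\delta$ with $\delta>0$. There are $C$ and $m_0$, depending only on $d,k,V,\delta$, such that for $m\ge m_0$,*

$$\Gamma_m^k(c)\le C\,m^{-q-(q+1)/(d-1)}.$$

*Proof.* By Theorem 1 and (6), it suffices to evict from $n$ nonempty slots, for large $n$, at cost $C_d(V/n)^qn^{-(q+1)/(d-1)}$. We may assume that $x$ is not almost surely zero.

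Let $\mu$ be the equal mixture of the uniform law on the sphere and the law of $x$ reweighted in proportion to $|x|^q$. Say that $x$ *separates* $u$ and $u'$ if exactly one of $u\cdot x$ and $u'\cdot x$ is positive. Let $\varrho(u,u')$ be the $\mu$-probability of this event. Since $\mathrm E|x|^q\le d$,

$$|u-u'|\le2\pi\varrho(u,u'),\qquad \mathrm E\big[|x|^q\,\mathbb 1\{x\text{ separates }u,u'\}\big]\le2d\,\varrho(u,u').\tag{7}$$

At least $n/4$ slots have a common sign and mass at most $2V/n$. Take a maximal $h$-separated set of their directions, where $h=C_dn^{-1/(d-1)}$. For a large enough $C_d$, the packing lemma bounds its size by $n/(4(d+2))$. Hence some $d+2$ of these slots have directions within $\varrho$-distance $h$ of one direction $u^*$.

On these slots, choose $\alpha\ne0$ with $\sum_i\alpha_i=0$ and $\sum_i\alpha_iu_i=0$. The set $\{t:s+t\alpha\ge0\}$ is a bounded interval with zero in its interior. Choose one of its two endpoints at random so that the mean is zero. This defines an eviction, and $\sum_i|s_i'-s_i|\le4(d+2)V/n$.

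Since $\sum_i(s_i'-s_i)u_i=0$, we can write

$$\xi(x)=\pm\sum_i(s_i'-s_i)\Big[\sigma(u_i\cdot x)-\mathbb 1\{u^*\cdot x>0\}\,u_i\cdot x\Big].$$

The bracket vanishes unless $x$ separates $u_i$ and $u^*$. In that case its absolute value is $|u_i\cdot x|\le|u_i-u^*||x|$. By (7), the $q$-th power of its $L^q$ norm is at most $2d(2\pi)^qh^{q+1}$. Minkowski's inequality gives the required cost. □

## 3. Lower Bound Results

We now show that none of the six rates can be improved. The examples use $\ell(f,y)=|f-y|^q/q$, which is the absolute loss for $q=1$ and the square loss for $q=2$. As usual for worst-case bounds, the distribution may depend on $m$.

### 3.1. Common Setup

Each example has labels $y=f^\circ(x)+r$, where $f^\circ$ is a fixed network and $r\in\{-1,0,1\}$. With $\xi=f-f^\circ$, write

$$\ell(f,y)=|r|^q/q-r\xi+B .$$

For both losses, the remainder satisfies $B=|\xi|^q/q$ when $r=0$, and $0\le B\le\xi^2/2$ when $r=\pm1$. For the absolute loss, the last bound is $2(|\xi|-1)_+\le\xi^2/2$.

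Put $Q(u)=\mathrm E[r\,\sigma(u\cdot x)]$ and $J_0=\mathrm E|r|^q/q+\mathrm E[rf^\circ]$. If $\varsigma_i$ is the sign of slot $i$, then

$$J=J_0+\sum_is_i\big(\lambda-\varsigma_iQ(u_i)\big)+\mathrm EB.\tag{8}$$

We write $e_j$ for coordinate vectors and $\sigma_0=1/\sqrt{2\pi}$ for the mean of $\sigma$ under a standard Gaussian. We also use Khintchine's inequality, $\mathrm E|v\cdot\zeta|\ge|v|/\sqrt3$ for a vector $\zeta$ of independent uniform signs.

### 3.2. Valleys at a Fixed Level

**Theorem 4.** *Let $\lambda=\sigma_0/4$ and $c=\lambda+3/(4q)$. For all sufficiently large $m$, there are distributions with $F_*\le c-1/200$ such that:*

*(a) in dimension $d=m+1$, we have $\Gamma_m(c)\ge m^{-q}/C$, with $C$ absolute;*

*(b) in any given dimension $d\ge2$, we have $\Gamma_m(c)\ge m^{-q-(q+1)/(d-1)}/C_d$.*

*Proof.* Write vectors as $u=(u_0,u')$ with $u'\in\mathbb R^{d-1}$. Let $f^\circ=\frac1m\sum_{i=1}^m\sigma(u_i^\circ\cdot x)$, where each $u_i^\circ$ is a unit vector in the cone $\{|u'|_1\le u_0\}$. Let $\nu$ be a law whose second moment matrix is at most $I$. Both are specified below. The data are an equal mixture of four components:

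1. $x\sim N(0,I)$ and $r=1$;
2. $x=-(1,\zeta)/2$, with $\zeta$ a vector of independent uniform signs, and $r=-1$;
3. $x=-e_0$ and $r=1$;
4. $10x\sim\nu$ and $r=0$.

Then $\mathrm E[xx^\top]\preceq I$, and for unit $u$,

$$Q(u)=\lambda-\tfrac18\,\mathrm E\,\sigma(-u_0-u'\cdot\zeta)+\tfrac14\,\sigma(-u_0).$$

In particular $Q(u_i^\circ)=\lambda$, so the balanced parameters $\theta^\circ$ of $f^\circ$ have $F(\theta^\circ)=J_0=c$.

Add to $f^\circ$ a positive neuron with direction $-e_0$ and mass $s$. By (8), $J$ changes by at most $-s/8+s/40+s^2/2$. Taking $s=1/10$ gives $F_*\le c-1/200$. By (6), for large $m$ there is a point $\theta'$ of width $m$ with $F(\theta')<c$.

Consider the open set

$$\mathcal A=\{\theta:\ a_i>0\text{ and }w_{i0}>|w_i|/10\text{ for all }i\},$$

which contains $\theta^\circ$. On its closure, all terms after $J_0$ in (8) are nonnegative. So $\theta'$ lies outside the closure, and every path from $\theta^\circ$ to $\theta'$ meets the boundary of $\mathcal A$.

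At a boundary point, some slot $j$ is empty or has a direction $u$ with $u_0=1/10$. In the second case,

$$\mathrm E\,\sigma(-u_0-u'\cdot\zeta)\ge\frac{|u'|}{2\sqrt3}-\frac1{10}\ge\frac16 .$$

In both cases, (1) and (8) give

$$F\ \ge\ c+\frac{s_j}{48}+\frac1{800}\,\|f-f^\circ\|_{L^q(\nu)}^q .\tag{9}$$

If $s_j>1/(25m)$, both claimed bounds follow. Assume from now on that $s_j\le1/(25m)$.

**Case (a).** Take $u_i^\circ=(e_0+e_i)/\sqrt2$, and let $\nu$ be the law of $(0,G)$ with $G\sim N(0,I_m)$. Choose a unit vector $v\in\mathbb R^m$ orthogonal to $u_i'$ for every nonempty slot $i\ne j$. Put $\psi=e^{-1/2}-\cos(v\cdot G)$.

This function has mean zero, satisfies $|\psi|\le2$, and is independent of the outputs of all slots $i\ne j$. Hence $\mathrm E[\psi f]\le2\sigma_0s_j\le0.04/m$.

For $f^\circ$, use $\sigma(z)=z/2+\frac1\pi\int_0^\infty(1-\cos tz)\,t^{-2}dt$. Since $\psi$ is even,

$$\mathrm E[\psi\,\sigma(G_i)]=\frac1\pi\int_0^\infty e^{-(t^2+1)/2}\,\frac{\cosh(tv_i)-1}{t^2}\,dt\ \ge\ \frac{\sigma_0e^{-1/2}}2\,v_i^2\ \ge\ 0.12\,v_i^2 .$$

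Summing over $i$ gives $\mathrm E[\psi f^\circ]\ge0.12/(\sqrt2\,m)\ge0.08/m$. Therefore

$$\|f-f^\circ\|_{L^2(\nu)}\ge\|f-f^\circ\|_{L^1(\nu)}\ge\frac1{50m},$$

and (9) proves (a).

**Case (b).** Put $p=d-1$. Choose points $t_1^\circ,\dots,t_m^\circ$ in the unit $\ell_1$ ball of $\mathbb R^p$ at mutual distance at least $2h$, where $h=m^{-1/p}/C_d\le1$. Take $u_i^\circ\propto(1,t_i^\circ)$. Let $\nu$ be the law of $(-b,v)/13$, with $b$ uniform on $[-12,12]$ and $v$ independently uniform on the unit sphere of $\mathbb R^p$.

Each nonempty slot has a direction $u=u_0(1,t)$ with $|t|\le10$, and its atom equals $u_0\,\sigma(v\cdot t-b)/13$. The open balls of radius $h$ around the $t_i^\circ$ are disjoint. So one of them, centered at $t_l^\circ$, contains the point $t$ of no nonempty slot $i\ne j$. We construct a test function that detects this ball.

Fix a smooth radial function $\beta:\mathbb R^p\to[0,1]$ with $\beta(0)=1$ that vanishes outside the open unit ball. Fourier inversion in polar coordinates gives

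$$\beta(t)=\mathrm E_vH(v\cdot t),\qquad H(z)=C_p\int_0^\infty\hat\beta(\omega)\,\omega^{p-1}\cos(\omega z)\,d\omega .$$

Since $\hat\beta$ decays rapidly, $H,H',H''$ are bounded, and $H''\in L^2(\mathbb R)$ by Plancherel's theorem. Put $H_v(z)=H((z-v\cdot t_l^\circ)/h)$. For $|z|\le10$, Taylor's formula reads

$$H_v(z)=H_v(-10)+H_v'(-10)(z+10)+\int_{-10}^{10}H_v''(b)\,\sigma(z-b)\,db .$$

The affine part has coefficients $O(1/h)$. On $|z|\le10$, the integrals of $\sigma(z-b)$ over $b\in[-12,-11]$ and $b\in[-11,-10]$ equal $z+11.5$ and $z+10.5$, and these span the affine functions. Also, $\sup|H_v''|=O(h^{-2})$ and $\int(H_v'')^2=O(h^{-3})$.

Consequently there is a function $\psi(v,b)$ such that, for all $|t|\le10$,

$$\mathrm E_\nu[\psi\,\sigma(u\cdot x)]=u_0\,\beta\Big(\frac{t-t_l^\circ}h\Big),\qquad\|\psi\|_\infty\le C_dh^{-2},\qquad\|\psi\|_{L^2(\nu)}^2\le C_dh^{-3}.$$

Thus $\mathrm E_\nu[\psi f^\circ]\ge1/(\sqrt2\,m)$, while $\mathrm E_\nu[\psi f]\le s_j\le1/(25m)$. Hölder's inequality gives $\|f-f^\circ\|_{L^q(\nu)}^q\ge m^{-q}h^{q+1}/C_d$ for both values of $q$, and (9) proves (b). □

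### 3.3. Barriers between Global Minimizers

The last example has two groups of neurons. Either complete group fits the main component of the data exactly, but half of a group does not.

**Theorem 5.** *There are absolute constants $C$ and $m_0$ with the following property. For every $m\ge m_0$, there are a distribution and a $\lambda\ge1/C$ such that $\min F\le10\lambda$ at width $m$, and every path between a certain pair of global minimizers reaches*

$$F\ \ge\ \min F+m^{-q/2}/C .$$

*This remains true after any permutation of the neurons of either endpoint.*

*Proof.* Let $n=2\lfloor m/2\rfloor\ge4$ and $d=2n$. Split the coordinates into sets $S_1,S_2$ of size $n$. Put $f_l=\frac1n\sum_{j\in S_l}\sigma(x_j)$ and $f^\circ=(f_1+f_2)/2$. With $p_0=10^{-4}$, the data are as follows:

1. with probability $p_0$, $x\sim N(0,I)$ and $r=1$;
2. with probability $p_0$, $x=\pm\sqrt d\,e_j/10$ and $r=-1$, where $j$ is uniform and the sign is independently negative with probability $2/3$;
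3. with probability $1-2p_0$, $x\sim\nu$ and $r=0$, where $\nu$ is uniform on the vectors in $\{\pm1/2\}^d$ that sum to zero on both $S_1$ and $S_2$.

The second moment matrix of $\nu$ is at most $\frac{n}{4(n-1)}I\preceq I/3$, so $\mathrm E[xx^\top]\preceq I$. Under $\nu$ we have $f_1=f_2=1/4$.

Set $\eta=p_0/(30\sqrt d)$ and $\lambda=p_0\sigma_0-\eta\ge p_0/3$. For a unit vector $u$ with negative part $u_-$,

$$Q(u)=\lambda-\eta\,T(u),\qquad T(u)=|u|_1-1+|u_-|_1\ge0 .$$

Since $T(e_j)=0$, we have $J_0=2p_0/q+\lambda$. The mean of $(f_1-f^\circ)^2$ is at most $1/(4n)$ on component 1 and at most $1/(200n)$ on component 2. Applying (8) to $f_1$ gives

$$\min F\le J_0+p_0/n\le10\lambda .\tag{10}$$

*Neurons are pinned to the coordinate axes.* Let $j(i)$ index a largest coordinate of $u_i$. We claim that

$$\lambda-\varsigma_iQ(u_i)\ge\frac\eta5\,\big|\varsigma_iu_i-e_{j(i)}\big|_1 .\tag{11}$$

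Suppose first that $\varsigma_i=1$. Write $u=u_i$, $T=T(u)$ and $\alpha=\max(u_{j(i)},0)$. Then

$$1=|u|^2\le\alpha|u|_1+|u_-|_1\le\alpha+2T,$$

and so $|u-e_{j(i)}|_1=(|u|_1-1)+2(1-\alpha)\le5T$.

Now suppose that $\varsigma_i=-1$. Since $T\le2\sqrt d$ and $\lambda\ge10\eta\sqrt d$, we have $Q\ge0$. The left side of (11) is therefore at least $10\eta\sqrt d$, while the $\ell_1$ distance is at most $2\sqrt d$. This proves (11).

With $P=\sum_is_i|\varsigma_iu_i-e_{j(i)}|_1$, equations (1), (8) and (11) yield

$$F\ \ge\ J_0+\frac{\eta P}5+\frac{1-2p_0}q\,\|f-1/4\|_{L^1(\nu)}^q .\tag{12}$$

*Every path passes through an even mixture.* Let $W=\sum_ia_iw_i$ and $\chi(\theta)=\sum_{j\in S_1}W_j-\sum_{j\in S_2}W_j$. The function $\chi$ is continuous and invariant under permutations of neurons. Exchanging $S_1$ and $S_2$ preserves $F$ and reverses the sign of $\chi$.

Take a global minimizer, which exists by coercivity, and its image under this exchange. Every path between them has a point with $\chi=0$. We show that at any such point,

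$$P>\frac1{20}\qquad\text{or}\qquad\|f-1/4\|_{L^1(\nu)}\ge\frac1{40\sqrt n}.\tag{13}$$

Suppose that both alternatives fail. Then $\mathrm E_\nu f\ge0.225$. Each atom has $\nu$-mean at most $1/(2\sqrt3)$, so $\sum_is_i\ge3/4$.

The vector $\widetilde W=\sum_is_ie_{j(i)}$ is nonnegative, has at most $m$ nonzero coordinates, and satisfies $|W-\widetilde W|_1\le1/20$. Since $\chi=0$, it has mass at least $0.35$ on each of $S_1$ and $S_2$. On one of them, say $S_1$, its support lies in a set $U$ of size $n/2$. Hence

$$\sum_{j\in U}W_j-\sum_{j\in S_1\setminus U}W_j\ge0.3 .$$

Generate the coordinates of $x\sim\nu$ on $S_1$ by choosing a uniform perfect matching and giving each pair opposite signs, independently across pairs. The coordinates on $S_2$ are independent of these and have mean zero. The inequalities of Jensen, Khintchine and Cauchy–Schwarz give

$$\mathrm E_\nu|W\cdot x|\ \ge\ \frac1{\sqrt{6n}}\,\mathrm E\sum_{\text{pairs }\{j,j'\}}|W_j-W_{j'}|\ \ge\ \frac1{\sqrt{6n}}\cdot\frac{n/2}{n-1}\cdot0.3\ >\ \frac1{20\sqrt n}.$$

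The middle step keeps only the pairs between $U$ and $S_1\setminus U$, each of which is matched with probability $1/(n-1)$.

Now $f(x)-f(-x)=W\cdot x$, and $\nu$ is symmetric. Therefore $\|f-1/4\|_{L^1(\nu)}\ge\frac12\mathrm E_\nu|W\cdot x|>1/(40\sqrt n)$, a contradiction. This proves (13).

Combining (10), (12) and (13), the path rises above $\min F$ by at least

$$\min\Big\{\frac\eta{100},\ \frac{1-2p_0}{q\,(40\sqrt n)^q}\Big\}-\frac{p_0}n .$$

Here $\eta$ has order $n^{-1/2}$. For $q=1$ the whole expression therefore has order $n^{-1/2}$. For $q=2$ the second entry of the minimum exceeds $3p_0/n$, so the expression is at least $2p_0/n$ for large $n$. □

## 4. Conclusions

We determined the worst-case order of the energy gap of regularized two-layer ReLU networks at fixed levels, both in each dimension and uniformly over dimensions. We also determined its worst-case order over all levels and dimensions. The curse of dimensionality in earlier bounds is not a property of the landscape. Away from the optimum, the gap has the order of the cost of evicting a single neuron without bias. Between global minimizers it can be as large as the cost of evicting half of them.

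The order of the gap in fixed dimension, at levels that approach $F_*$ as $m$ grows, is not settled here. We also have not optimized the dependence on the homotopy dimension $k$.
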